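# Inferring branching dynamics from subsampled activity without stationarity or finite variance

Claude

*Autonomous unpublished manuscript*

**Multistep regression (MR) estimates the mean offspring $m$ of a branching process from a record that captures only part of its activity. Its consistency under subsampling was proved for stationary, subcritical processes with finite variance. We remove all three restrictions. If the relative sampling error vanishes at high activity, MR estimation is consistent for every $m>0$ and every initial state, provided only that offspring and drive have finite means. If the observed fraction keeps fluctuating, we determine exactly when consistency survives: always at criticality, never above it, and below it if and only if the stationary activity lies in the domain of attraction of the normal law. At criticality, under finite variances and moderate sampling noise, MR estimation is asymptotically as precise as linear regression on the complete record.**

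When does an incomplete record reveal whether a spreading process is stable? A standard model for infections or spikes is a branching process (BP) with external drive, whose activity satisfies

$$\mathrm E[A_{t+1}\mid A_t]=mA_t+h. \tag{1}$$

One observes only a noisy image $a_t$ with $\mathrm E[a_t\mid A_t]=\alpha A_t+\beta$, where $\alpha$ and $\beta$ are unknown. Wilting and Priesemann [1] showed that the slope of the regression of $a_{t+k}$ on $a_t$ converges to $b\,m^k$, with one bias factor $b$ for all lags $k$. Their MR estimator $\hat m$ is obtained by fitting this exponential. Their consistency theorem [1, Theorem S5] assumes $m<1$, a stationary start and finite second moments. They expected consistency for other initial states and, from simulations, for $m\ge1$.

Under full sampling and finite variances, estimation of $m$ is well understood in all regimes [2–4]. Barczy et al. [5] treated stationary subcritical processes with regularly varying drive and finite offspring variance. For binomial sampling, other estimators have been studied by Meester and Trapman [6], Kvitkovičová and Panaretos [7] and Rahimov [8, 9], in [9] with no restriction on criticality. Baldassarri, Mandjes and Wang [10] recently treated ergodic processes with hidden age classes under finite fourth moments. These results do not settle the behavior of the MR estimator.

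Here we show that this behavior depends on how the sampling error scales with the activity. We call the sampling *self-averaging* if its mean relative error tends to zero as $A_t$ grows, as when each case is reported independently with a fixed probability. We call it *fluctuating* if this error stays bounded away from zero, as when the reporting probability is redrawn every week. Under a uniform integrability condition, which holds whenever $0\le a_t\le A_t$, our main result (Theorem S9) gives the following classification.

| | self-averaging sampling | fluctuating sampling |
|---|---|---|
| $0<m<1$ | consistent | consistent if and only if (2) holds |
| $m=1$ | consistent | consistent |
| $m>1$ | consistent | inconsistent |

The condition on the stationary activity $A_\infty$ is

$$x^2\,\mathrm P[A_\infty>x]=o\big(\mathrm E[\min(A_\infty,x)^2]\big),\qquad x\to\infty. \tag{2}$$

This is the classical condition for the domain of attraction of the normal law. It holds if offspring and drive have finite variance. It fails if either has an infinite moment of some order below two. The table is valid for any initial state and any fixed number of lags, from two on. Offspring and drive need only the finite means that appear in Eq. (1).

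**Consistency without limiting slopes.** The proof in [1] computes the limit of each slope from stationary variances. We instead compare all errors with the random quantity $\sum_{t\le T}(1+A_t)^2$. Large downward steps of a BP are exponentially unlikely. Large upward steps increase this quantity, so a correlation inequality controls them without second moments. The slopes then take the form $b_Tm^k(1+o_P(1))$. The random factor $b_T$ need not converge, but it is the same for all lags (Theorem S8).

**Fluctuating reports.** Errors proportional to the activity average out only if no single time step dominates the regression. A critical process has no dominant step, however heavy its tails. A supercritical process is dominated by its last few steps, and we show that no choice of the number of lags cancels their errors. For $m>1$ this gives an exact criterion: $\hat m$ is consistent if and only if $a_T/A_T\to\alpha$ in probability.

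The extension anticipated in [1] is therefore true for binomial sampling, but false for a growing outbreak whose reporting rate fluctuates. The supplement also gives the precision of $\hat m$ at criticality (Theorem S12), and disproves the conjecture of [1] that Eq. (1) alone implies consistency (Proposition S14).

# Supplementary material

## Supp. 1 Applicability and notation

We consider BPs

$$A_{t+1}=\sum_{i=1}^{A_t}y_{t,i}+h_t ,$$

where $A_0$, the $y_{t,i}$ and the $h_t$ are independent and take values in $\{0,1,\dots\}$. The $y_{t,i}$ share a non-degenerate law with mean $m\in(0,\infty)$. The $h_t$ share a law with mean $h\in(0,\infty)$. The law of $A_0$ is arbitrary. In proving $o_P$ and $O_P$ bounds we may condition on $A_0$ and treat it as a constant.

Let $\mathcal F_t=\sigma(A_0,\dots,A_t)$ and

$$\epsilon_t=A_{t+1}-mA_t-h,\qquad B_t=1+A_t,\qquad S_T=\sum_{t=0}^TB_t^2\ge T+1,\qquad A_T^*=\max_{t\le T}A_t .$$

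For a sequence $x$, let $\bar x_n$ be the mean of $x_0,\dots,x_n$, and put

$$\Gamma_{n,k}(x)=\sum_{t=0}^n(x_t-\bar x_n)\,x_{t+k},\qquad V_n(x)=\Gamma_{n,0}(x).$$

We use the elementary bounds

$$0\le V_n(x)-V_{n-1}(x)\le(x_n-\bar x_{n-1})^2,\qquad V_n(x)\ge\tfrac14\sum_{t<n}(x_{t+1}-x_t)^2. \tag{S1}$$

The letter $C$ denotes constants that may change between lines. Consistency means convergence in probability as $T\to\infty$.

## Supp. 2 Branching processes

For every $\delta>0$ there is $c_\delta>0$ such that

$$\mathrm E\big[|\epsilon_t|\,\big|\,A_t=j\big]=o(j),\qquad \mathrm P[A_{t+1}<(m-\delta)j\mid A_t=j]\le e^{-c_\delta j}. \tag{S2}$$

The first statement is the law of large numbers in $L^1$. The second is Chernoff's bound, which applies because $y\ge0$ gives $\log\mathrm Ee^{-\lambda y}=-\lambda m+o(\lambda)$ as $\lambda\downarrow0$.

**Lemma S1.**

*(i) Almost surely, $\sum_{t<T}\epsilon_t=o(\sqrt{TS_T})$.*

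*(ii) Almost surely, $\limsup\bar A_T\le h/(1-m)$ if $m<1$, $\bar A_T\to\infty$ if $m=1$, and $A_{T+1}/A_T\to m$ if $m>1$.*

*(iii) $S_{T+1}=O_P(S_T)$. If $m\le1$, then $B_T^2=o_P(S_T)$.*

*Proof.* Put $N_T=\sum_{t<T}A_t$. Since $A_{t+1}\ge h_t$, we have $T=O(N_T)$ almost surely. Draw the offspring numbers successively from a single i.i.d. sequence. The strong law gives $\sum_{t<T}\epsilon_t=o(N_T)$, and $N_T\le\sqrt{TS_T}$ proves (i). It also gives

$$N_{T+1}=mN_T+hT+o(N_T).$$

For $m<1$, claim (ii) follows from $N_T\le N_{T+1}$. For $m=1$ we have $A_T=hT+o(N_T)$. Summing gives $N_n=hn(n-1)/2+o(nN_n)$, which forces $n/N_n\to0$. For $m>1$, $N_T$ grows exponentially, so $N_{T+1}/N_T\to m$ and $A_T\sim(m-1)N_T$.

The first part of (iii) follows from $\mathrm E[B_{T+1}\mid\mathcal F_T]\le CB_T$. By (S2), $\epsilon_t=o_P(\sqrt{S_t})$. For $m\le1$ and every fixed $L$, it follows that

$$B_T\le\min_{0\le i<L}B_{T-i}+o_P(\sqrt{S_T})\le\sqrt{S_T/L}+o_P(\sqrt{S_T}).$$

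Let $L\to\infty$. ∎

For $m>1$, part (ii) implies that almost surely

$$\sum_{t\le T-L}B_t\big/B_T\to m^{1-L}/(m-1)\quad\text{for each fixed }L\ge0. \tag{S3}$$

We next show that the innovations are asymptotically orthogonal to the past activity.

**Lemma S2.** *For every $m>0$ and $k\ge1$, $\ \Gamma_{T-k,k}(A)=m^kV_{T-k}(A)+o_P(S_T)$.*

*Proof.* Iterating $A_{t+1}=mA_t+h+\epsilon_t$ gives, with $n=T-k$,

$$\Gamma_{n,k}(A)-m^kV_n(A)=\sum_{i=0}^{k-1}m^{k-1-i}\sum_{t=0}^n(A_t-\bar A_n)\epsilon_{t+i}. \tag{S4}$$

Since $\bar A_n\le\sqrt{S_T/(n+1)}$, the terms containing $\bar A_n$ are $o_P(S_T)$ by Lemma S1(i). It suffices to prove $\sum_{t=i}^{T-1}A_{t-i}\epsilon_t=o_P(S_T)$ for fixed $i\ge0$. All sums below run over this range. Note that $\sum A_{t-i}B_t\le S_T$.

Fix $\delta>0$. For $M\ge h$, write $\epsilon_t=\chi_t+U_t^+-U_t^-$, where $U_t^\pm=(\pm\epsilon_t-M)^+$ and $|\chi_t|\le M$. Put $R_t=(U_t^--\delta A_t)^+$. By (S2),

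$$\mathrm E[R_t^2\mid A_t=j]\le\big((mj+h-M)^+\big)^2e^{-c_\delta j}.$$

Using also the first part of (S2), we can choose $M$ so large that, whatever the value of $A_t$,

$$\mathrm E[U_t^++U_t^-\mid\mathcal F_t]\le\delta B_t,\qquad \mathrm E[R_t^2\mid\mathcal F_t]\le\delta^2 .$$

*Bounded part.* The conditional mean $\bar\chi_t=\mathrm E[\chi_t\mid\mathcal F_t]$ satisfies $|\bar\chi_t|\le\delta B_t$, so it contributes at most $\delta S_T$. The martingale $\sum A_{t-i}(\chi_t-\bar\chi_t)/S_t$ is bounded in $L^2$, because $\sum_{s\ge0}B_s^2/S_s^2\le2$. By Kronecker's lemma, $\sum A_{t-i}(\chi_t-\bar\chi_t)=o(S_T)$ almost surely.

*Downward part.* By the Cauchy–Schwarz inequality and $S_T\ge T$,

$$S_T^{-1}\sum A_{t-i}U_t^-\le\delta+\Big(T^{-1}\sum R_t^2\Big)^{1/2}.$$

The right side has expectation at most $2\delta$.

*Upward part.* A BP with more initial units can be coupled to dominate one with fewer. Given $\mathcal F_t$, the quantity $\mathrm E[1/S_T\mid\mathcal F_{t+1}]$ is therefore a non-increasing function of $A_{t+1}$, while $U_t^+$ is a non-decreasing one. Chebyshev's association inequality yields

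$$\mathrm E[U_t^+/S_T\mid\mathcal F_t]\le\delta B_t\,\mathrm E[1/S_T\mid\mathcal F_t].$$

Multiplying by $A_{t-i}$ and summing, we obtain

$$\mathrm E\Big[S_T^{-1}\sum A_{t-i}U_t^+\Big]\le\delta\,\mathrm E\Big[S_T^{-1}\sum A_{t-i}B_t\Big]\le\delta .$$

Since $\delta$ is arbitrary, the claim follows. ∎

The regressions include an intercept, so we need to know that centering does not reduce the order of $S_T$.

**Lemma S3.** *For every $m>0$ and fixed $k\ge0$, $\ S_T=O_P(V_{T-k}(A))$.*

*Proof.* By Lemma S1(iii) we may take $k=0$. With $n=T+1$ we have $S_T=V_T(A)+n(1+\bar A_T)^2$. For $m>1$, the last term is $O(B_T^2/n)=o(S_T)$ by (S3).

For $m<1$, the last term is $O(n)$. The probability $\mathrm P[A_{t+1}=A_t\mid\mathcal F_t]$ is at most $\max_x\mathrm P[y=x]<1$ if $A_t\ge1$, and equals $\mathrm P[h_t=0]<1$ otherwise. By the strong law for bounded martingale differences, the times with $A_{t+1}\ne A_t$ have positive lower density. Then (S1) gives $n=O(V_T(A))$.

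Let $m=1$. We show that the process spends a positive fraction of its time below $\bar A_T/2$. The constant $c=\mathrm P[y=0]/4$ is positive. For $0<\lambda\le1$,

$$\mathrm Ee^{-\lambda(y-1)}=1+\mathrm E\big[e^{-\lambda(y-1)}-1+\lambda(y-1)\big]\ge1+2c\lambda^2\ge e^{c\lambda^2}.$$

Also $\mathrm Ee^{-\lambda h_t}\ge e^{-\lambda h}$. The drift of $Y_t=e^{-\lambda A_t}$ therefore satisfies

$$\Delta_t:=\mathrm E[Y_{t+1}\mid\mathcal F_t]-Y_t\ge\lambda Y_t(c\lambda A_t-h)\ge-h\lambda. \tag{S5}$$

The martingale $Y_n-Y_0-\sum_{t<n}\Delta_t$ has second moment $\sum_{t<n}\mathrm E[Y_{t+1}^2-(Y_t+\Delta_t)^2]\le1+2h\lambda n$. Hence

$$\mathrm E\Big(\sum_{t<n}\Delta_t\Big)^2\le4+4h\lambda n. \tag{S6}$$

Put $\gamma=2h/c$, $q=e^{-8\gamma}$ and $H(L)=\#\{t<n:A_t\le L\}$. For $\gamma\le L\le n$, take $\lambda=\gamma/L$ and consider the event

$$E_L=\{H(8L)\ge n/2,\ H(L)\le qn/8\}.$$

By (S5), $\Delta_t\ge0$ when $A_t>L$, and $\Delta_t\ge h\lambda q$ when $L<A_t\le8L$. On $E_L$ we thus have $\sum_{t<n}\Delta_t\ge h\lambda qn/4$. Since $\lambda n\ge\gamma$, (S6) gives $\mathrm P[E_L]\le CL/n$.

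Fix $\theta\in(0,1)$. The union of the $E_L$ over $L=\gamma2^i\le\theta n$, $i\ge0$, has probability at most $C\theta$. Suppose that none of these events occurs and that $2\gamma\le\bar A_T\le\theta n$. Choose such an $L$ with $2L\le\bar A_T<4L$. Markov's inequality gives $H(8L)\ge n/2$, so $H(\bar A_T/2)\ge H(L)>qn/8$.

Suppose instead that $\bar A_T>\theta n$. Doob's inequality for the submartingale $A_t$ gives

$$\mathrm P\Big[\max_{t<\theta^2n}A_t>\theta n/2\Big]\le2h\theta+o(1).$$

Outside this event, $H(\bar A_T/2)\ge\theta^2n$.

Since $\bar A_T\to\infty$, we conclude that $V_T(A)\ge\min(q/8,\theta^2)\,n\bar A_T^2/4$ with probability at least $1-C\theta-o(1)$. As $\theta$ is arbitrary, $n(1+\bar A_T)^2=O_P(V_T(A))$. ∎

The last lemma of this section decides when no single time step dominates. Its subcritical part is a BP analogue of O'Brien's theorem on maxima and sums of i.i.d. variables [11].

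**Lemma S4.** *The relation $A_T^*=o_P(\sqrt{S_T})$ always holds for $m=1$. For $m<1$ it holds if and only if (2) holds.*

*Proof.* Let $m=1$. Fix $\theta>0$, an integer $L>8/\theta^2$, and $\delta>0$ with $(1-\delta)^L\ge1/2$. By (S2) and a union bound, with probability tending to one, every $t<T+L$ with $A_t\ge\theta\sqrt T/2$ satisfies $A_{t+1}\ge(1-\delta)A_t$. On this event, $A_T^*\ge\theta\sqrt{S_T}$ implies $S_{T+L}\ge L\theta^2S_T/4>2S_T$. But $S_{T+L}/S_T\to1$ in probability by Lemma S1(iii).

Let $m<1$. There is a stationary law, with mean $h/(1-m)$ [12]. The descendants of the initial units die out, so the process can be coupled to agree eventually with a stationary one. We may therefore assume stationarity. Put

$$p(x)=\mathrm P[A_0>x],\qquad f_x(u)=\min(u,x)^2,\qquad \ell(x)=\mathrm Ef_x(A_0)=\int_0^x2u\,p(u)\,du .$$

Write $A_k=A_k'+A_k''$, where $A_k'$ counts the descendants of the units present at time $0$. Then $\mathrm E[A_k'\mid A_0]=m^kA_0$, and $A_k''\le A_k$ is independent of $A_0$.

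*Suppose (2) holds.* Then $x\ell'(x)/\ell(x)\to0$, so $\ell$ is slowly varying. Karamata's theorem gives $\int_x^\infty p(u)\,du\le\int_x^\infty\ell(u)u^{-2}du\sim\ell(x)/x$. From $f_x(A_k)\le f_x(A_k'')+2xA_k'$ we obtain, for large $x$,

$$\mathrm{Cov}[f_x(A_0),f_x(A_k)]\le2xm^k\,\mathrm E[A_0f_x(A_0)]\le2xm^k\Big(x\ell(x)+x^2\!\int_x^\infty\! p\Big)\le Cm^kx^2\ell(x).$$

Fix $R$ and choose $x=x_T\to\infty$ with $(T+1)\ell(x)=Rx^2$. Then $\mathrm P[A_T^*>x]\le(T+1)p(x)\to0$ by (2). The sum $\sum_{t\le T}f_x(A_t)\le S_T$ has mean $Rx^2$ and variance at most $CRx^4$. Hence $(A_T^*)^2\le2S_T/R$ with probability at least $1-C/R-o(1)$. Let $R\to\infty$.

*Suppose (2) fails.* Then $\ell(z)\le Cz^2p(z)$ along a sequence $z\to\infty$. Since $up(u)$ is bounded, for each such $z$ we can choose $x\ge z$ with $2xp(x)\ge\sup_{u\ge z}up(u)$. With constants independent of $z$,

$$\ell(x)\le\ell(z)+4x^2p(x)\le Cx^2p(x),\qquad p(x/2)\le4\ell(x)/x^2\le Cp(x),$$

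and $p(ux)\le2p(x)/u$ for $u\ge1$. The last bound gives $\mathrm E[(A_0/x)^{1/2};A_0>x]\le3p(x)$. Since $\mathrm P[A_k'>x/2\mid A_0]\le(2m^kA_0/x)^{1/2}$, we get

$$\mathrm P[A_0>x,\,A_k>x]\le Cp(x)^2+Cm^{k/2}p(x).$$

Take $T+1=\lceil1/p(x)\rceil$, which is at most $Cx^2$. The number of $t\le T$ with $A_t>x$ has mean at least one and bounded second moment. Hence $\mathrm P[A_T^*>x]$ is bounded away from zero. On this event,

$$S_T\le2(T+1)+2(A_T^*/x)^2\sum_{t\le T}f_x(A_t).$$

The last sum has mean at most $Cx^2$. By Markov's inequality, $S_T\le C(A_T^*)^2$ with probability bounded away from zero along these $T$. ∎

## Supp. 3 Subsampling

We use the sampling model of [1, Definition S1], with its independence requirements stated jointly for all times.

**Definition S1 (Subsampling).** Let $Q_0,Q_1,\dots$ be laws on $\mathbb R$, where $Q_j$ has mean $\alpha j+\beta$ and $\alpha\ne0$. A sequence $\{a_t\}$ is a *subsampling* of $\{A_t\}$ if, given the whole path $A$, the $a_t$ are independent with laws $Q_{A_t}$. Put

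$$\eta_t=a_t-\alpha A_t-\beta,\qquad d(j)=\int|a-\alpha j-\beta|\,Q_j(da).$$

The subsampling is called

1. *regular* if the laws of $a/(1+j)$ under $Q_j$, $j\ge0$, are uniformly integrable;
2. *self-averaging* if $d(j)/j\to0$, which implies regularity;
3. *fluctuating* if it is regular and $\liminf_jd(j)/j>0$.

**1. Fixed reporting probability.** For $Q_j=\mathrm{Bin}(j,\alpha)$ we have $d(j)\le\sqrt j$, so the sampling is self-averaging. The same holds for Poisson sampling and for additive i.i.d. noise with finite mean.

**2. Random reporting probability.** Let $a_t\sim\mathrm{Bin}(A_t,\pi_t)$, where the $\pi_t$ are non-degenerate, i.i.d. with mean $\alpha$, and independent of $A$. Then $d(j)/j\to\mathrm E|\pi_0-\alpha|>0$, so the sampling is fluctuating.

Regression slopes are invariant under affine changes of the data. In all proofs we therefore take $\alpha=1$ and $\beta=0$. Regularity gives $d(j)\le C(1+j)$. The condition that makes sampling errors average out is

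$$d_T^*:=\max_{t\le T}d(A_t)=o_P(\sqrt{S_T}). \tag{S7}$$

**Lemma S5.** *For regular subsampling, $\sum_{t\le T}\eta_t=o_P(\sqrt{TS_T})$. If (S7) also holds, then for each $k\ge1$, with $W_T=\sum_{t\le T}\eta_t^2$,*

$$\Gamma_{T-k,k}(a)=\alpha^2\Gamma_{T-k,k}(A)+o_P(S_T),\qquad V_{T-k}(a)=\alpha^2V_{T-k}(A)+W_T+o_P(S_T).$$

*Proof.* All moments in this proof are conditional on $A$. Fix $\delta\in(0,1)$. Let $\eta_t'$ be $\eta_t\mathbf 1\{|\eta_t|\le MB_t\}$ minus its mean, and let $\eta_t''=\eta_t-\eta_t'$. By regularity we can choose $M$ so that

$$\mathrm E|\eta_t''|\le\delta B_t,\qquad \mathrm E(\eta_t')^2\le MB_t\,d(A_t).$$

Then $\sum\eta_t'$ has variance at most $CMS_T$, and $\mathrm E\sum|\eta_t''|\le\delta\sqrt{(T+1)S_T}$. This proves the first claim.

Now consider the sums over $t\le T-k$ of $A_t\eta_t$, $A_t\eta_{t+k}$, $A_{t+k}\eta_t$ and $\eta_t\eta_{t+k}$. Replacing $\eta$ by $\eta'$ changes each sum by at most $C\delta S_T$ in $L^1$, with $C$ independent of $M$. After the replacement, each sum has centered, uncorrelated terms. The first three have variance at most $Md_T^*S_T^{3/2}$, and the fourth at most $(Md_T^*)^2S_T$. Under (S7), all four original sums are therefore $o_P(S_T)$.

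By the first claim, the centering terms of $\Gamma$ and $V$ change by $o_P(S_T)$ when $A$ is replaced by $a$. Finally, (S7) gives $\sum_{T-k<t\le T}\eta_t^2=o_P(S_T)$. ∎

## Supp. 4 MR estimation

**Definition S2 (MR estimator [1]).** Fix an integer $K\ge2$. From $a_0,\dots,a_T$, compute the least squares slopes

$$\hat r_k=\Gamma_{T-k,k}(a)/V_{T-k}(a),\qquad k=1,\dots,K,$$

with $0/0=0$. Let $(\hat b,\hat m)$ minimize $\sum_k(\hat r_k-bu^k)^2$ over $b\in\mathbb R$ and $u>0$. Ties are broken by any measurable rule, and $\hat m=0$ if there is no minimizer.

For $u>0$, define

$$\kappa(u)=\frac{\sum_{k=1}^Kku^{2k}}{\sum_{k=1}^Ku^{2k}},\qquad w_k(u)=(k-\kappa(u))\,u^k,\qquad w_k=w_k(m).$$

Then $\sum_kw_k(u)u^k=0$ and $w_1<0$.

**Lemma S6.** *(i) If $\hat r_k/b_T\to m^k$ in probability for $k=1,\dots,K$, with random $b_T$ that are non-zero with probability tending to one, then $\hat m$ is consistent. (ii) Whenever $\hat m>0$,*

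$$\sum_kw_k(\hat m)\,\hat r_k=0. \tag{S8}$$

*Proof.* (i) Minimizing over $b$ leaves the squared distance from $\hat r$ to the line spanned by $(1,u,\dots,u^{K-1})$. Rescaling $\hat r$ does not change the minimizing $u$. These lines extend to a continuous family on the compact interval $[0,\infty]$, with the last coordinate axis at $u=\infty$. Only the line with $u=m$ contains $(m^k)_k$. As $\hat r/b_T$ approaches this vector, all minimizers over $[0,\infty]$ approach $m$, and so eventually lie in $(0,\infty)$.

(ii) If $\hat b\ne0$, eliminate $\hat b$ from the two first-order conditions. If $\hat b=0$, then $\hat r$ is orthogonal to all the lines, so $\hat r=0$. ∎

We begin with full sampling.

**Theorem S7.** *If $a_t=A_t$, then $\hat r_k\to m^k$ and $\hat m\to m$ in probability, for every $m>0$ and every initial state.*

*Proof.* Combine Lemmas S2, S3 and S6. ∎

Under subsampling, the constant bias factor of [1] is replaced by a random one.

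**Theorem S8.** *Let the subsampling be regular and let (S7) hold. Then, for every $m>0$,*

$$\hat r_k=b_T\,m^k\,(1+o_P(1)),\qquad b_T=\frac{\alpha^2V_T(A)}{\alpha^2V_T(A)+W_T},$$

*and $\hat m$ is consistent.*

*Proof.* Lemmas S2, S3 and S5 give

$$\hat r_k=\frac{V_{T-k}(A)}{V_{T-k}(A)+W_T}\,m^k\,(1+o_P(1)).$$

If $m\le1$, then (S1) and Lemma S1(iii) give $V_T(A)-V_{T-k}(A)=o_P(S_T)$. By Lemma S3, the fraction is $b_T(1+o_P(1))$, however large $W_T$ is.

If $m>1$, then for every $L$,

$$\mathrm E\big[\sqrt{W_T}\,\big|\,A\big]\le\sum_{t\le T}d(A_t)\le\sum_{i<L}d(A_{T-i})+C\sum_{t\le T-L}B_t. \tag{S9}$$

By (S7) and (S3), $W_T=o_P(S_T)$. Both the fraction and $b_T$ then tend to one.

In either case, Lemma S6(i) gives consistency. ∎

We can now state the main result.

**Theorem S9.** *Let $\{A_t\}$ be a BP as in Supp. 1, with any initial state and no moment assumption beyond finite $m$ and $h$. Let $\{a_t\}$ be a regular subsampling and let $K\ge2$.*

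*(a) If the subsampling is self-averaging, $\hat m$ is consistent for every $m>0$.*

*(b) If $m=1$, $\hat m$ is consistent.*

*(c) If $m<1$ and (2) holds, $\hat m$ is consistent. For fluctuating subsampling, (2) is also necessary.*

*(d) If $m>1$, $\hat m$ is consistent if and only if $a_T/A_T\to\alpha$ in probability. In particular, it is inconsistent for every fluctuating subsampling.*

*Proof.* For sufficiency we verify (S7). In (a), it follows from $d(j)\le\delta j+C_\delta$ for every $\delta>0$. In (b) and (c), it follows from Lemma S4 and $d(j)\le C(1+j)$.

In (d), we have $A_T\to\infty$, and the variables $\eta_T/B_T$ are uniformly integrable. Hence $a_T/A_T\to\alpha$ in probability is equivalent to $\mathrm E[|\eta_T|/B_T]\to0$, and so to

$$d(A_T)/B_T\to0\quad\text{in probability}. \tag{S10}$$

This fails for fluctuating subsampling. When it holds, (S7) follows from (S3) and the second inequality in (S9).

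The two necessity claims are Theorems S10 and S11 below. ∎

For $m<1$, if (2) fails and the sampling is neither self-averaging nor fluctuating, we claim only the sufficient condition (S7).

## Supp. 5 Identifying when MR estimation fails

Both proofs start from (S8): a consistent fit forces an asymptotic linear relation among the slopes.

**Theorem S10.** *If $m<1$, the subsampling is fluctuating and (2) fails, then $\hat m$ is not consistent.*

*Proof.* Suppose that $\hat m$ is consistent. We first remove the denominators from (S8).

The times with $A_{t+1}\ne A_t$ have positive lower density, and $\bar A_T$ is bounded. Almost surely, some transition $j\to j'\ne j$ therefore occurs infinitely often. Given $A$, the increments $a_{t+1}-a_t$ at these times are i.i.d. with non-zero mean. By (S1), $V_T(a)\to\infty$. Also $V_T(a)-V_{T-k}(a)=O_P(1)$ by (S1), since $\mathrm E[|a_t|\mid A_0]$ is bounded in $t$. Thus $V_T(a)/V_{T-k}(a)\to1$ in probability.

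Taking first moments given $A$ shows that $\Gamma_{T-k,k}(a)=O_P(S_T)$ for $k\ge1$. Multiplying (S8) by $V_T(a)$ now gives $\sum_kw_k\Gamma_{T-k,k}(a)=o_P(S_T)$. By the first claim of Lemma S5, the centering terms equal a function of $A$ up to $o_P(S_T)$. For some function $\Phi_T$, therefore,

$$\sum_kw_k\sum_{t\le T-k}a_ta_{t+k}=\Phi_T(A)+o_P(S_T). \tag{S11}$$

Let $\tau\le T$ be the first time at which $A_T^*$ is attained. By Lemma S4, Lemma S1(iii) and (S2), there is $\theta>0$ such that the event

$$E_T=\{\tau<T,\ A_\tau\ge\theta\sqrt{S_T},\ A_{\tau+1}\ge mA_\tau/2\}$$

has probability at least $\theta$ for infinitely many $T$.

Given $A$, let $a'$ be an independent copy of $a$. On $E_T$, form four records by replacing neither, one or both of $a_\tau,a_{\tau+1}$ by their copies. Off $E_T$, make no replacement. Since $\tau$ and $E_T$ depend only on $A$, all four records have the same joint law with $A$, and each satisfies (S11). The alternating sum of the four equations is

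$$w_1(a_\tau-a_\tau')(a_{\tau+1}-a_{\tau+1}')\mathbf 1_{E_T}=o_P(S_T). \tag{S12}$$

For independent $a,a'\sim Q_j$, Jensen's inequality gives $\mathrm E|a-a'|\ge d(j)$. By $\liminf d(j)/j>0$ and uniform integrability, there is $c>0$ with $\mathrm P[|a-a'|\ge cj]\ge c$ for all large $j$. For infinitely many $T$, the left side of (S12) is thus at least $|w_1|c^2\theta^2mS_T/2$ in absolute value, with probability at least $c^2\theta$. This is a contradiction. ∎

**Theorem S11.** *If $m>1$, the subsampling is regular and $\hat m$ is consistent, then (S10) holds.*

*Proof.* Suppose that (S10) fails, and write $\hat m_T$ for the estimate at time $T$.

*Step 1: a limiting record.* There are $\theta>0$ and a sequence of times along which $\mathrm P[d(A_T)>\theta B_T]>\theta$. By consistency and a diagonal argument, we can thin this sequence so that, almost surely,

$$\mathrm E\big[\min(1,|\hat m_{T+n}-m|)\,\big|\,A\big]\to0\quad\text{for every }n\in\mathbb Z .$$

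With probability at least $\theta$, the inequality $d(A_T)>\theta B_T$ holds infinitely often along the thinned sequence. We can therefore fix a path with $A_{t+1}/A_t\to m$, and times $T_l\to\infty$ with $d(A_{T_l})>\theta B_{T_l}$, such that, given this path, $\hat m_{T_l+n}\to m$ in probability for every $n$. From now on only the sampling is random.

By regularity, along a further subsequence, $a_{T_l+i}/A_{T_l}$ converges in law to some $x_i$ for each $i\in\mathbb Z$. Take the $x_i$ independent. The variables $m^{-i}x_i$ are uniformly integrable with mean one. Moreover $\mathrm E|x_0-1|\ge\theta$, so $x_0$ is non-degenerate.

By (S3), for each $n$ the sequence $(a_{T_l+i}/A_{T_l})_{i\le n}$, padded with zeros, converges in law to $(x_i)_{i\le n}$ in the space of absolutely summable sequences. Uniform integrability gives $\inf_i\mathrm P[x_i\ne0]>0$. Hence $D_n=\sum_{i\le n}x_i^2$ lies in $(0,\infty)$ almost surely. On this scale, the centering terms of the regressions are $O_P(1/T_l)$. Passing to the limit in (S8) gives, almost surely for all $n\in\mathbb Z$,

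$$F_n:=\sum_{k=1}^Kw_k\rho_{n,k}=0,\qquad \rho_{n,k}=\frac{\sum_{i\le n-k}x_ix_{i+k}}{D_{n-k}}. \tag{S13}$$

*Step 2: (S13) is impossible.* The following three cases are exhaustive.

*Case 1: $x_i^2$ is non-degenerate for infinitely many $i<0$.* The function $F_0$ is affine in $x_0$, with coefficients independent of $x_0$. Since $x_0$ is non-degenerate, its coefficient vanishes almost surely:

$$\sum_{k=1}^K\frac{w_kx_{-k}}{z+x_{-K}^2+\dots+x_{-k}^2}=0\qquad\text{at }z=D_{-K-1}.$$

The variable $D_{-K-1}$ is independent of $x_{-K},\dots,x_{-1}$. It is not concentrated on a finite set, because it has infinitely many independent non-degenerate summands. For almost every $(x_{-K},\dots,x_{-1})$, this rational function of $z$ therefore vanishes identically. If $x_{-1}\ne0$, however, the term $k=1$ has a pole that no other term shares. Hence $x_{-1}=0$ almost surely, contradicting $\mathrm Ex_{-1}=1/m$.

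*Case 2: for some $j$, $x_j$ is non-degenerate but $x_i^2$ is constant for all $i\le j$.* The denominators in $F_{j+1}$ are then deterministic. Put $\omega=\sum_kw_km^{-k}/D_{j+1-k}$. We have $\mathrm EF_{j+1}=\omega\sum_{i\le j+1}m^{2i}$, so $\omega=0$. Consequently

$$\mathrm E[F_{j+1}\mid x_j]=(x_j-m^j)\Big(m^j\omega+\frac{w_1m^{j+1}}{D_j}\Big)=(x_j-m^j)\frac{w_1m^{j+1}}{D_j}.$$

This is non-zero with positive probability, contradicting (S13).

*Case 3: there is a smallest index $j$ for which $x_j$ is non-degenerate.* After shifting and rescaling we may take $j=0$, so that $x_i=m^i$ for $i<0$. Write $x_0=1+z$ and $s=1-m^{-2}$. Direct summation gives

$$\mathrm E[\rho_{1,1}\mid x_0]=m\,\frac{1+sz(1+m^{-2})}{1+sz(2+z)},\qquad \mathrm E[\rho_{1,k}\mid x_0]=m^k(1+szm^{-2})\quad(k\ge2).$$

Since $\sum_kw_km^k=0$,

$$\mathrm E[F_1\mid x_0]=w_1m\left(\frac{1+sz(1+m^{-2})}{1+sz(2+z)}-1-szm^{-2}\right).$$

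The bracket is negative for $z>0$. This event has positive probability, because $z$ is centered and non-degenerate. Again (S13) is contradicted. ∎

## Supp. 6 Precision of the estimates at criticality

Let $m=1$, and let offspring and drive have finite variances $\sigma^2$ and $\xi^2$. Wei and Winnicki [3] proved that $A_{\lfloor Ts\rfloor}/T$ converges weakly, in the Skorokhod space, to the diffusion $dX_s=h\,ds+\sigma\sqrt{X_s}\,d\mathcal W_s$ with $X_0=0$, where $\mathcal W$ is a Brownian motion. They also found the limit law of $T(\mu_T-1)$, where $\mu_T=\Gamma_{T-1,1}(A)/V_{T-1}(A)$ is the conventional estimate from the complete record. The MR estimate from the subsampled record has the same limit law, whatever the value of $\alpha$.

**Theorem S12.** *In this setting, suppose that each $Q_j$ has finite variance $v(j)$, with $v(j)=o(j^{3/2})$. Then $T(\hat m-\mu_T)\to0$ in probability.*

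*Proof.* The diffusion limit gives $A_T^*=O_P(T)$ and $1/V_T(A)=O_P(T^{-3})$. From $\mathrm E[\epsilon_t^2\mid\mathcal F_t]=\sigma^2A_t+\xi^2$ we obtain

$$\epsilon_T=O_P(T^{1/2}),\qquad \sum_{t<T}\epsilon_t=O_P(T),\qquad \sum_{t<T}(A_{t+1}-A_t)^2=O_P(T^2).$$

Removing boundedly many terms changes $\bar A_T$ by $O_P(1)$ and $V_T(A)$ by $O_P(T^2)$.

The martingales $\sum A_t\epsilon_t$ and $\sum(A_{t-i}-A_t)\epsilon_t$ have predictable variations $O_P(T^4)$ and $O_P(T^3)$. By Lenglart's inequality they are $O_P(T^2)$ and $O_P(T^{3/2})$. Put $\Theta=(\mu_T-1)V_{T-1}(A)$. Then (S4) gives

$$\Theta=O_P(T^2),\qquad \Gamma_{T-k,k}(A)=V_{T-k}(A)+k\Theta+O_P(T^{3/2}).$$

Next, $v^*=\max_{t\le T}v(A_t)=o_P(T^{3/2})$. Put $G=\sum_{t\le T}(A_t-\bar A_T)\eta_t$. Conditional moments show that $G$ and $W_T$ are $o_P(T^{5/2})$.

Expand $\Gamma_{T-k,k}(a)$ and $V_{T-k}(a)$ in $A$ and $\eta$. Each of the two mixed terms differs from $G$ by a linear form in $\eta$ whose squared coefficients sum to $O_P(T^2)$. This difference is $O_P(T\sqrt{v^*})=o_P(T^2)$. The sum $\sum\eta_t\eta_{t+k}$ is $O_P(\sqrt T\,v^*)=o_P(T^2)$. The centering and boundary terms that are quadratic in $\eta$ are $O_P(v^*)$. With $J_k=V_{T-k}(A)+2G$, we obtain

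$$\hat r_k=\frac{J_k+k\Theta+o_P(T^2)}{J_k+W_T+o_P(T^2)}=\frac{J_1}{J_1+W_T}\big(\mu_T^k+o_P(1/T)\big).$$

The last step uses $J_k-J_1=O_P(T^2)$, $J_k/V_{T-1}(A)\to1$ and $W_T=o_P(T^3)$.

By Theorem S9(b), $\hat m\to1$. Insert the last display in (S8) and subtract $\sum_kw_k(\hat m)\hat m^k=0$. This gives

$$(\mu_T-\hat m)\Big(\sum_kk\,w_k(1)+o_P(1)\Big)=o_P(1/T).$$

Since $\sum_kk\,w_k(1)=\sum_k\big(k-\frac{K+1}2\big)^2>0$, the claim follows. ∎

## Supp. 7 Limits of applicability

The stationary, finite-variance theorem of [1] needs neither regular sampling nor a branching structure. In our setting, neither assumption can simply be omitted.

**Proposition S13.** *There is a subsampling with $\alpha=1$ and $\beta=0$ under which no estimator is consistent for two supercritical BPs with different $m$.*

*Proof.* Let $Q_j$ give the value $j2^j$ with probability $2^{-j}$, and $0$ otherwise. For $m>1$, Lemma S1 gives $\sum_t2^{-A_t}<\infty$ almost surely. The record is therefore identically zero with positive probability. On this record, an estimator cannot converge to two different values. ∎

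Conjecture S4 of [1] asserts that MR estimation is consistent for every process satisfying Eq. (1). Davis and Mikosch [13] showed that sample autocorrelations of heavy-tailed stochastic recurrences can have random limits, which already suggests otherwise. A variant of the collapsing bubble of Blanchard and Watson [14] gives a counterexample with an explicit wrong limit.

**Proposition S14.** *For all $0<m'<m<1$ there is a stationary ergodic Kesten process satisfying Eq. (1) for which $\hat m\to m'$ in probability under full sampling.*

*Proof.* Put $\rho=1/m'$ and $A_{t+1}=\rho I_tA_t+\rho-1$, with i.i.d. Bernoulli variables $I_t$ of mean $m/\rho$. Then Eq. (1) holds. We have $B_{t+1}=\rho B_t$ if $I_t=1$, and $B_{t+1}=\rho$ otherwise. In the stationary version, $\mathrm P[B_t\ge\rho^{i+1}]=(m/\rho)^i$. Since $m<1<m\rho$, the mean of $B_t$ is finite and its second moment is infinite. The ergodic theorem gives $\sum_{t\le T}B_t=O(T)$ and $S_T/T\to\infty$.

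For each $t$, either $B_{t+k}=\rho^kB_t$ or $B_{t+k}\le\rho^k$. In both cases $|B_tB_{t+k}-\rho^{-k}B_{t+k}^2|\le\rho^kB_t$. Hence

$$\Gamma_{T-k,k}(A)=\rho^{-k}S_T+O_P(T),\qquad V_{T-k}(A)=S_T+O_P(T).$$

Thus $\hat r_k\to(m')^k$, and Lemma S6(i) applies with $m'$ in place of $m$. ∎
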